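# DATING A BREAK THAT CHANGES NEITHER REGIME IN A LARGE FACTOR MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reversing the sign of all factor loadings leaves the distribution of the common component unchanged in both regimes. Existing theory excludes such breaks by assumption. This paper determines when they can nevertheless be dated. Suppose the factors are Gaussian ARFIMA processes with memory parameters $d_i$, and the loadings are multiplied by a matrix $B_0$ that preserves the law of the factors. The answer depends only on
$$\kappa=\frac1\pi\sum_i\big(1-(B_0)_{ii}\big)\,d_i\tan(\pi d_i).$$
If $\kappa>1$, a least squares estimator dates the break with error $O_p(1)$, without knowledge of the factors, the loadings, the ARFIMA parameters or $B_0$. If $\kappa<1$, no test is consistent and no estimator comes within $o(T)$ of a randomly placed break, even without idiosyncratic noise. If $\kappa=1$, the change fraction can be estimated consistently, but a bounded error is impossible. For the sign reversal of one factor, the threshold is $d\approx0.417$.

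**Keywords:** large factor model, change point, identification, long memory, sharp threshold

**JEL Classification:** C13; C22; C38.

## 1 INTRODUCTION

A factor model whose loadings change at an unknown date can be rewritten as a model with stable loadings and transformed factors (Han and Inoue, 2015). Baltagi, Kao and Wang (2017) use this fact to date the break from the second moments of the principal components, and obtain an $O_p(1)$ error. They assume that those moments differ between the regimes. As an unlikely case in which the assumption fails, they mention multiplying every loading by $-1$.

Later work keeps the exclusion. Bai, Han and Shi (2020) need a change in the loading space. Duan, Bai and Han (2023, 2026) allow rotations provided that the second moments change, and the second paper explicitly rules out the sign reversal. The threshold of Gurdogan and Menz (2026) is also stated in terms of a contrast between second moments. Barigozzi, Cho and Fryzlewicz (2018) compare autocovariances, and McGonigle and Cho (2025) compare joint laws of lagged observations. All these methods look for a feature that distinguishes one regime from the other. When centered Gaussian factors change sign, no such feature exists.

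This paper asks whether a break can be dated when the two regimes have exactly the same law. We call such a break *silent*. To our knowledge the question has not been studied. We show that a silent break can be dated with bounded error if and only if the factors have enough long memory, and we find the exact amount required. When all loadings change sign and the factors share the memory parameter $d$, the threshold is about $0.417$ for one factor, $0.362$ for two and $0.324$ for three. These values lie inside the stationary region and do not depend on the short-run dynamics.

The information comes from dependence across the change point. After the break, a forecast that ignores it uses the pre-break observations with the wrong orientation. Under long memory, the resulting error at horizon $h$ has variance of order $1/h$. The evidence for the true date therefore accumulates to $\kappa\log T$, while the search over dates costs $\log T$.

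Several ingredients have precedents. Long memory is known to make the mutual information between past and future infinite; see Li (2006). Godet (2007) obtains the $1/h$ rate for truncated prediction of fractional noise. A similar balance between evidence and search cost governs the detection of a path in a binary tree of independent observations (Arias-Castro, Candès, Helgason and Zeitouni, 2008, Theorem 1.3). Our lower bound adapts the change of measure argument of Lyons (1997) for branching random walks.

We allow serial and cross-sectional dependence in the idiosyncratic errors. We restrict the factors more than Baltagi et al. do: they must be Gaussian and, after a linear transformation, independent ARFIMA processes. The results are asymptotic. Because information grows like $\log T$, long samples will be needed near the threshold.

Section 2 sets out the model, and Section 3 gives the assumptions and a regression representation. Section 4 constructs the estimator. Section 5 proves that its threshold cannot be lowered, and Section 6 concludes. The Appendix contains the proofs.

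## 2 NOTATION AND PRELIMINARIES

We observe the $N$-vectors
$$x_t=\Lambda g_t+e_t,\qquad g_t=\begin{cases}f_t,&t\le k_0,\\ B_0f_t,&t>k_0,\end{cases}\qquad t=1,\dots,T,\tag{1}$$
where $f_t$ has fixed dimension $r$. In matrix form, $X=G\Lambda'+E$. The change point belongs to $\mathcal K=\{j\in\mathbb Z:\eta T\le j\le(1-\eta)T\}$ for a known $\eta\in(0,1/2)$. The break is *silent* if $B_0\ne I$ and the processes $\{B_0f_t\}$ and $\{f_t\}$ have the same law.

We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. Also, $\langle A,B\rangle=\operatorname{tr}A'B$ and $|Y|_q=(\mathbb E\|Y\|^q)^{1/q}$. The letter $K$ denotes constants that do not depend on $N$, $T$ or any date. Limits are taken as $(N,T)\to\infty$.

An ARFIMA filter is
$$a(z;\theta)=\sum_{h\ge0}a_h(\theta)z^h=(1-z)^d\phi(z)/\psi(z),\qquad 0\le d\le 1/2.$$
Here $\phi$ and $\psi$ are coprime real polynomials without zeros in the closed unit disc, $\phi(0)=\psi(0)=1$, and $\theta$ lists $d$ and their coefficients. Parameters with different polynomial degrees are taken to be at distance one.

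Let $\gamma$ be the autocovariance function of the associated stationary process with unit innovation variance, and put $\alpha=\phi(1)/\psi(1)$. For $0<d<1/2$,
$$a_h=\frac{\alpha\,h^{-1-d}}{\Gamma(-d)}\big(1+O(h^{-1})\big),\qquad \gamma(h)=\frac{\Gamma(1-2d)\,h^{2d-1}}{\alpha^2\Gamma(d)\Gamma(1-d)}\big(1+O(h^{-1})\big).\tag{2}$$
These follow from the formulas of Hosking (1981) for $\phi=\psi=1$, by convolution with geometrically decaying sequences. For $d=0$ both sequences decay geometrically.

Call a random matrix *quadratic* if its entries are mean square limits of polynomials of degree at most two in jointly Gaussian variables. Such a matrix satisfies $|Y|_8\le K|Y|_2$. A quadratic scalar is a constant plus a sum of independent terms $\lambda_i(\xi_i^2-1)+\lambda_i^*\xi_i$ with standard normal $\xi_i$, so it is either constant or atomless. See Janson (1997, Chapters 5 and 6) for both facts.

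We also use a maximal inequality. Let $Y_j$ be quadratic and indexed by an interval of at most $h$ integers. If $|Y_j|_2\le1$ and $|Y_j-Y_{j'}|_2\le(|j-j'|/h)^{1/4}$ for all $j,j'$, then
$$\big|\max_j\|Y_j\|\big|_8\le K.\tag{3}$$
Indeed, the largest increment at level $i$ of a dyadic subdivision has $L^8$ norm at most $K2^{i/8}2^{-i/4}$, which is summable.

## 3 EQUIVALENT REPRESENTATION AND ASSUMPTIONS

**Assumption 1** *The factors are the stationary solutions of $a(L;\theta_i)f_{it}=u_{it}$, where $L$ is the lag operator, the $u_t$ are i.i.d. $N(0,I_r)$, and $0\le d_i<1/2$. The $\theta_i$ belong to a known compact parameter set $\Theta$.*

**Assumption 2** *$\Lambda$ is nonrandom and $\Lambda'\Lambda/N$ has a positive definite limit.*

**Assumption 3** *(1) $E$ is independent of the factors, and its law does not depend on $k_0$ or $B_0$. (2) $\|E\|_{op}^2=O_p(NT/\delta_{NT}^2)$, where $\delta_{NT}^2=\min\{N,T\}$. (3) $\mathbb E\|\sum_tw_t\Lambda'e_t\|^4\le KN^2(\sum_tw_t^2)^2$ for all real $w_1,\dots,w_T$.*

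**Assumption 4** *$\sqrt T(\log T)^3/N\to0$.*

Assumption 1 covers any nonsingular linear transformation of such factors, since $\Lambda$ absorbs it. The ARMA orders may be unknown and may differ between factors. Assumption 3(2) is the eigenvalue condition of Baltagi et al. Parts (2) and (3) hold if $E=E_1ZE_2$, where $E_1,E_2$ are nonrandom with bounded operator norms and $Z$ has centered i.i.d. entries with four moments. Assumption 4 adds a logarithmic factor to the familiar condition $\sqrt T/N\to0$.

Let $A(z)=\sum_hA_hz^h=\operatorname{diag}(a(z;\theta_i))$ and define
$$\varepsilon_t=\sum_{s\le t}A_{t-s}g_s,\qquad p_t^j=-1\{t>j\}\sum_{s\le j}A_{t-s}g_s.\tag{4}$$
Thus $\varepsilon_t$ is the error of the forecast that ignores the break, and $p_t^j$ is the part of that forecast contributed by dates up to $j$.

**Proposition 1** *Under Assumption 1, a break is silent if and only if $B_0\neq I$ is orthogonal and commutes with $A(z)$. In that case*
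$$\varepsilon_t=(B_0-I)p_t^{k_0}+v_t,\tag{5}$$
*where the $v_t$ are i.i.d. $N(0,I_r)$ and $(v_s)_{s>t}$ is independent of $(g_s)_{s\le t}$.*

**Proof.** If the laws agree, then $B_0$ is nonsingular, and the innovation of $\{B_0f_t\}$ equals both $B_0A(L)f_t$ and $A(L)B_0f_t$. Its variance gives $B_0B_0'=I$. Commutation follows because the spectral density of $f_t$ is nonsingular almost everywhere. Conversely, the two conditions give $B_0f_t=A(L)^{-1}B_0u_t$, which has the law of $f_t$.

For $t\le k_0$, (5) holds with $v_t=u_t$. For $t>k_0$, splitting the sum at $k_0$ gives $\varepsilon_t=B_0(u_t+p_t^{k_0})-p_t^{k_0}$, so it holds with $v_t=B_0u_t$. ∎

Commutation means that $(B_0)_{il}=0$ unless $\theta_i=\theta_l$. Reversing the signs of any subset of the factors is therefore silent. If all factors have the same dynamics, every break that preserves their second moment matrix is silent. From now on the break is silent, unless we say that there is none.

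Let $P_j$ be the law of $(g_t)_{t\le T}$, including its infinite past, when $k_0=j$. Let $P_\infty$ be the law without a break. For orthogonal $B$ we have $\|(B-I)p\|^2=-2p'(B-I)p$. Hence (5) yields
$$\ell_j:=\log\frac{dP_j}{dP_\infty}=\langle B_0-I,M_j\rangle,\qquad M_j=\sum_{t=j+1}^T(\varepsilon_t+p_t^j)p_t^{j\prime}.\tag{6}$$
Define
$$c(d)=\frac{d\tan(\pi d)}{\pi},\qquad C=\operatorname{diag}(c(d_i)),\qquad\kappa=\operatorname{tr}[(I-B_0)C].\tag{7}$$

**Proposition 2** *Under Assumption 1, uniformly over $j<k$ in $\mathcal K$, the Kullback–Leibler divergences satisfy*
$$\mathrm{KL}(P_k\|P_\infty)=\kappa\log T+O(1),\qquad \mathrm{KL}(P_k\|P_j)=2\kappa\log(k-j)+O(1).$$

For a break between two different i.i.d. regimes, these divergences grow linearly. Here they grow logarithmically, which is why the constant matters. With a common memory parameter, $\kappa=c(d)\|B_0-I\|^2/2$. The thresholds quoted in the Introduction solve $2rd\tan(\pi d)=\pi$.

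## 4 ESTIMATING THE CHANGE POINT

Equation (5) is a regression whose regressor depends on the change point. We make it feasible in three steps.

First, compute the full-sample principal components $\tilde g_t$. We treat $r$ as known. With probability tending to one, it equals the number of eigenvalues of $XX'/(NT)$ above $\delta_{NT}^{-1}$; see the proof of Lemma 5.

Second, separate the factors and estimate their filters. The separation uses the simultaneous diagonalization of Tong, Liu, Soon and Huang (1991). Let $\sigma^2(\theta)$ be the variance, and $\rho(\theta)$ the vector of the first $\bar h$ autocorrelations, of a differenced ARFIMA process. Take $\bar h$ large enough that $\|\theta-\theta^*\|\le K\|\rho(\theta)-\rho(\theta^*)\|$ on $\Theta$. Lemma 5 shows that this is possible.

Fix $\nu\in\mathbb R^{\bar h}$ such that $\nu'\rho(\theta_i)\ne\nu'\rho(\theta_l)$ whenever $\theta_i\ne\theta_l$. A single draw from a continuous density has this property almost surely. Let $\hat V_h$ be the symmetrized, uncentered sample autocovariance of $\tilde g_t-\tilde g_{t-1}$ at lag $h$. Choose $W=(w_1,\dots,w_r)$ so that $W'\hat V_0W=I$ and $W'(\sum_{h=1}^{\bar h}\nu_h\hat V_h)W$ is diagonal with nondecreasing entries. Set
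$$\hat\theta_i\in\arg\min_{\theta\in\Theta}\big\|\rho(\theta)-(w_i'\hat V_hw_i)_{h=1}^{\bar h}\big\|,\qquad\hat g_{it}=\sigma(\hat\theta_i)\,w_i'\tilde g_t.$$
For fractional noise, $\bar h=\nu=1$ suffices and $\rho=(d-1)/(2-d)$.

Third, compute $\hat\varepsilon_t$, $\hat p_t^j$ and $\hat M_j$ from (4) and (6), using $\hat\theta_i$ and $\hat g_t$, with $\hat g_t=0$ for $t\le0$. Define
$$(\hat k,\hat B)\in\arg\min_{j\in\mathcal K,\ B'B=I}\ \sum_{t=1}^T\|\hat\varepsilon_t-(B-I)\hat p_t^j\|^2.\tag{8}$$
The criterion equals $\sum_t\|\hat\varepsilon_t\|^2-2\langle B-I,\hat M_j\rangle$, so the minimization over $B$ is an orthogonal Procrustes problem. Consequently $\hat k$ maximizes $\Psi(\hat M_j)$, where
$$\Psi(M)=\max_{B'B=I}\langle B-I,M\rangle=\|M\|_*-\operatorname{tr}M.$$

**Theorem 1** *Let Assumptions 1–4 hold. If $\kappa>1$, then for every sequence $k_0\in\mathcal K$,*
$$\hat k-k_0=O_p(1)\qquad\text{and}\qquad\Psi(\hat M_{\hat k})/\log T\xrightarrow{p}\kappa.$$
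*If there is no break, then $P\big(\Psi(\hat M_{\hat k})>\log T+r^2\log\log T\big)\to0$.*

The theorem gives a consistent test, and it gives the rate that Baltagi et al. obtain for a change in second moments.

To see why the threshold is one, consider the false dates at distance about $h$ from $k_0$. Observations much later than $k_0+h$ favor them as much as they favor $k_0$, so these observations cancel from the comparison. The remaining observations contribute about $\kappa\log h$ to the true date. To each false date they contribute at most half a chi-squared variable, and the largest of $h$ such terms is at most about $\log h$.

To describe the limit distribution, place the break at time zero. Let $b_t^0=0$, set $A_h=0$ for $h<0$, and define
$$b_t^l=\sum_{s=1}^{l}A_{t-s}(B_0-I)f_s\quad(l>0),\qquad b_t^l=\sum_{s=l+1}^{0}A_{t-s}(B_0'-I)f_s\quad(l<0).$$
The series $\mathcal W(l)=\sum_{t\in\mathbb Z}(\|b_t^l\|^2+2u_t'b_t^l)$ converges absolutely almost surely, since $\sum_h\|A_h\|<\infty$.

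**Theorem 2** *Let Assumptions 1–4 hold, with $\kappa>1$ and all $d_i>0$. Then $\mathcal W$ has an almost surely unique minimizer, and*
$$\hat k-k_0\xrightarrow{d}\arg\min_{l\in\mathbb Z}\mathcal W(l).$$
*The maximizer of $\ell_j$ has the same limit distribution. Moreover, there are random orthogonal matrices $Q$ such that $\max_t\|\hat g_t-Q'g_t\|\xrightarrow{p}0$ and $Q\hat BQ'\xrightarrow{p}B_0$.*

Thus estimating the factors and the parameters has no asymptotic cost. Multiplying $\hat g_t$ by $\hat B'$ after $\hat k$ recovers $f_t$ in mean square over the sample, up to one rotation common to both regimes.

**Remark 1** *The rate cannot be improved. For probability measures $P,P^*$ and any event $\mathcal A$, we have $P(\mathcal A)+P^*(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(P\|P^*)}$ (Tsybakov, 2009, Lemma 2.6). Apply this and Proposition 2 to two dates that are $2w$ apart, with $w\geq1$. At one of them, any estimator errs by at least $w$ with probability at least $w^{-2\kappa}/K$. Hence neither exact dating nor exponential error tails can hold uniformly in the date.*

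## 5 BREAKS AT AND BELOW THE THRESHOLD

Let $\bar P$ denote probability when $k_0$ is uniform on $\mathcal K$. Call a procedure *informed* if it may use $(g_t)_{t\le T}$, the errors, independent randomization, and every parameter except $k_0$. Every procedure based on $X$ is informed, whatever the size of $N$.

**Theorem 3** *Let Assumptions 1 and 3(1) hold, with $\kappa<1$.*

*(1) For every informed estimator $\check k$ and every $w_T=o(T)$, $\bar P(|\check k-k_0|\le w_T)\to0$.*

*(2) If the rejection probability of an informed test tends to zero when there is no break, then its power under $\bar P$ tends to zero.*

ARMA factors have $\kappa=0$, so for them the customary exclusion of the sign reversal is unavoidable. For $0<\kappa<1$ the evidence at the true date diverges, but too slowly to overcome the search over dates.

For the boundary case, let $k^*$ be drawn from $\mathcal K$ with probabilities proportional to $\exp\Psi(\hat M_j)$.

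**Theorem 4** *Let Assumptions 1–4 hold, with $\kappa=1$. For $0<x<1$,*
$$\bar P(|k^*-k_0|\le T^x)\to\frac2\pi\arcsin\sqrt x.$$
*No informed estimator has a larger upper limit for this probability.*

Letting $x\uparrow1$ shows that $(k^*-k_0)/T\to0$ in probability. Letting $x\downarrow0$ shows that no estimator has bounded error. Theorem 1 holds along every sequence of dates, and hence under $\bar P$. Therefore, under $\bar P$, **the change fraction is consistently estimable if and only if $\kappa\ge1$, and the change point is estimable with bounded error if and only if $\kappa>1$.**

## 6 CONCLUSIONS

A break in factor loadings can be dated even if the two regimes have identical laws. For Gaussian ARFIMA factors, the single quantity $\kappa$ in (7) decides when this is possible, and a least squares estimator based on principal components reaches the threshold. We have not treated non-Gaussian innovations, nonstationary factors or several breaks.

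# APPENDIX

Write $k=k_0$, $\mu=\log2$ and $n=\lceil\log_2T\rceil$. Unless stated otherwise, bounds are under $P_k$ and are uniform in $k\in\mathcal K$.

The function $\Psi$ is subadditive, positively homogeneous, Lipschitz, and invariant under orthogonal conjugation. Also,
$$\Psi(B_0C)=\langle B_0-I,B_0C\rangle=-\langle B_0-I,C\rangle=\kappa.$$
For orthogonal $B$ with columns $B_{\cdot i}$,
$$\langle B-B_0,B_0C\rangle=-\tfrac12\sum_ic(d_i)\|(B-B_0)_{\cdot i}\|^2.\tag{9}$$

Partition $\mathcal K$ into $\mathcal S_0=\{k\}$ and the shells $\mathcal S_m=\{j\in\mathcal K:2^{m-1}\le|j-k|<2^m\}$, $1\le m\le n$. Define
$$H(h)=\sum_{t=k+1}^{k+h}(v_t+B_0p_t^k)p_t^{k\prime},\qquad h_m=\min\{2^{m+1},T-k\},\qquad H_m=H(h_m)\quad(m\geq1),$$
and $H_0=0$. Then $\eta2^{m-1}\le h_m\le2^{m+1}$ and $H_n=M_k$. For $j\in\mathcal S_m$, substituting (5) into (6) gives
$$M_j=U_j+(H_n-H_m)+R_j.\tag{10}$$
Here $U_k=R_k=0$. For $m\ge1$, $R_j=(B_0-I)R_{1j}+R_{2j}$ and
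$$U_j=\sum_{t=j+1}^{k+h_m}(v_t+p_t^j)p_t^{j\prime},\qquad R_{1j}=\sum_{t\le k+h_m}p_t^kp_t^{j\prime},$$
$$R_{2j}=\sum_{k+h_m<t\le T}\big[(\varepsilon_t+p_t^j)p_t^{j\prime}-(\varepsilon_t+p_t^k)p_t^{k\prime}\big].$$

Lemmas 2 and 3 establish, for $0\le m\le m'\le n$ and $x\geq0$,
$$|H_{m'}-H_m-\mu(m'-m)B_0C|_8\le K(1+m'-m)^{1/2},\tag{11}$$
$$\big|\max_{j\in\mathcal S_m}\|R_j\|\big|_8\le K,\tag{12}$$
$$\mathbb Ee^{\langle B_0-I,U_j\rangle}=1,\qquad P(\Psi(U_j)>x)\le K(1+x)^{r^2/2}e^{-x}.\tag{13}$$
Lemmas 4–6 provide a random orthogonal $Q$ and matrices $Y_j$ such that, for each fixed $l$ with $k+l\in\mathcal K$,
$$\max_{j\in\mathcal K}\|Q\hat M_jQ'-M_j+Y_j\|=o_p(1),\quad\max_{j\in\mathcal K}\|Y_j\|=O_p(1),\quad Y_{k+l}-Y_k=o_p(1).\tag{14}$$

In Theorem 2, as usual, the date is interior: its distance from the endpoints of $\mathcal K$ diverges.

## A PROOF OF PROPOSITION 2

Lemma 2 gives $\mathbb EH_m=\mu mB_0C+O(1)$. Taking $m=n$ proves the first statement.

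Let $j<k$ belong to $\mathcal S_m$. Then $p^j$ involves only pre-break factors, so Lemma 1(3) gives $\mathbb EU_j=\mu mC+O(1)$. By (10) and (12),
$$\mathbb E(\ell_k-\ell_j)=\langle B_0-I,\mathbb E(H_m-U_j-R_j)\rangle=2\kappa\mu m+O(1).\qquad∎$$

## B PROOF OF THEOREM 1

There is a random $\zeta=O_p(1)$ such that, simultaneously for all $m\ge1$ and $j\in\mathcal S_m$,
$$\|H_m-\mu mB_0C\|+\|R_j\|\le\zeta m^{3/4},\qquad\Psi(U_j)\le\mu m+\zeta m^{3/4}.\tag{15}$$
The bound on $H_m$ is understood to hold for empty shells too. The first inequality follows from (11) and (12): after division by $m^{3/4}$, the eighth moments are summable in $m$. For the second, (13) and $|\mathcal S_m|\le2^m$ bound the probability of a violation at level $\zeta=x$ by
$$K\sum_{m\geq1}(1+m+xm^{3/4})^{r^2/2}e^{-xm^{3/4}},$$
which tends to zero as $x\to\infty$.

Write
$$H_n-H_m=\Big(1-\frac mn\Big)M_k+\Big(\frac mnH_n-H_m\Big).$$
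By (15), the last bracket has norm at most $2\zeta m^{3/4}$, and $|\Psi(M_k)-\kappa\mu n|\le K\zeta n^{3/4}$. Homogeneity and the Lipschitz property give
$$\Psi(H_n-H_m)\le\Psi(M_k)-\kappa\mu m+K\zeta m^{3/4}.$$
Subadditivity, (10) and (15) now yield
$$\Psi(M_j)-\Psi(M_k)\le-(\kappa-1)\mu m+K\zeta m^{3/4},\qquad j\in\mathcal S_m.\tag{16}$$

By (14), $\max_j|\Psi(\hat M_j)-\Psi(M_j)|=O_p(1)$. So (16) also holds for $\hat M_j$ after enlarging $\zeta$. Its right side is negative once $m>K\zeta^4$, which proves $\hat k-k=O_p(1)$. It also gives $\Psi(\hat M_{\hat k})=\Psi(M_k)+O_p(1)=\kappa\log T+O_p(n^{3/4})$.

Without a break, $\varepsilon_t=v_t$, so the proof of the tail bound in (13) applies to $M_j$. A union bound gives
$$P\Big(\max_j\Psi(M_j)>\log T+\tfrac34r^2\log\log T\Big)\to0.$$
Lemmas 4–6 also hold with $B_0=I$, so replacing $M_j$ by $\hat M_j$ changes the maximum by $O_p(1)$. ∎

## C PROOF OF THEOREM 2

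*Step 1: reduction to the likelihood.* Fix $l$. By (10), $M_{k+l}-M_k=O_p(1)$. By (11) and (14), $Q\hat M_{k+l}Q'/\log T\xrightarrow{p}B_0C$.

Let $B^{(l)}$ maximize $\langle B,Q\hat M_{k+l}Q'\rangle$ over orthogonal matrices. Since all $c(d_i)>0$, (9) implies $B^{(l)}\xrightarrow{p}B_0$. With $D_l=Q(\hat M_{k+l}-\hat M_k)Q'$,
$$\langle B^{(0)}-I,D_l\rangle\le\Psi(\hat M_{k+l})-\Psi(\hat M_k)\le\langle B^{(l)}-I,D_l\rangle.$$
By (14), both bounds equal $\ell_{k+l}-\ell_k+o_p(1)$. Theorem 1 also gives $Q\hat BQ'\xrightarrow{p}B_0$. The statement about $\hat g_t$ follows from Lemma 5(2).

*Step 2: the limit.* Let $g^{(j)}$ be obtained from $g$ by applying $B_0'$ after date $j$. Then $\|\varepsilon_t-(B_0-I)p_t^j\|=\|A(L)g_t^{(j)}\|$. After time is shifted by $k$, $A(L)g_t^{(k+l)}$ becomes $u_t+b_t^l$. Hence, jointly in $l$, the variables $-2(\ell_{k+l}-\ell_k)$ are distributed as the series $\mathcal W(l)$ truncated at $t=T-k$. They converge in finite-dimensional distributions to $\mathcal W$.

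*Step 3: existence and uniqueness of the minimizer.* By (10) and (15), $\ell_j-\ell_k$ also obeys the bound (16). So the maximizer of $\ell_j$ is within $O_p(1)$ of $k$. Passing to the limit gives $P(\inf_{|l|>w}\mathcal W(l)\ge1)\to1$ as $w\to\infty$. Since $\mathcal W(0)=0$, a minimizer exists.

Suppose that $\mathcal W(l)=\mathcal W(l')$ with positive probability for some $l<l'$. The difference is quadratic, so it vanishes almost surely. By Step 2, the likelihood ratios between any two dates have finite positive limits under either date. The laws of the two-sided sequence $g$ are therefore equivalent for all dates, with these limits as densities. Thus the dates $l$ and $l'$ give the same law.

For $s\le l$, however, $\mathbb Eg_{l'}g_s'$ equals $B_0\mathbb Ef_{l'}f_s'$ under the first date and $\mathbb Ef_{l'}f_s'$ under the second. By (2), the latter matrix is nonsingular for distant $s$. This contradicts $B_0\ne I$.

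Tightness of both estimators, finite-dimensional convergence and uniqueness of the minimizer complete the proof. ∎

## D PROOF OF THEOREM 3

By Assumption 3(1), the errors act as independent randomization. The density of the data under $\bar P$ with respect to $P_\infty$ is
$$Z=|\mathcal K|^{-1}\sum_{j\in\mathcal K}e^{\ell_j}=\sum_{m=0}^nZ_m,\qquad Z_m=|\mathcal K|^{-1}\sum_{j\in\mathcal S_m}e^{\ell_j}.$$

Put $i=n-m$. By (11)–(13), summing moments over $i$, there is $\zeta=O_p(1)$ such that for all $m$,
$$\sum_{j\in\mathcal S_m}e^{\langle B_0-I,U_j\rangle}\le\zeta2^m(1+i)^2,$$
$$\|H_n-H_m-\mu iB_0C\|+\max_{j\in\mathcal S_m}\|R_j\|\le\zeta(1+i)^{3/4}.$$
Since $|\mathcal K|\ge2^n/K$, equation (10) gives
$$Z_m\le K\zeta(1+i)^2\exp\{-(1-\kappa)\mu i+K\zeta(1+i)^{3/4}\}.\tag{17}$$
This is summable in $i$, so $Z=O_p(1)$ under $\bar P$. For any rejection event $\mathcal A$ and any $x>0$,
$$\bar P(\mathcal A)\le xP_\infty(\mathcal A)+\bar P(Z>x).$$
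Part (2) follows.

Let $\Pi$ be the posterior distribution of the date, so that $\Pi\{j\}\propto e^{\ell_j}$. For any informed estimator and any $\epsilon>0$,
$$\bar P(|\check k-k|\le w)\le\epsilon+\bar P\big(\Pi\{j:|j-k|\le2w\}>\epsilon\big).\tag{18}$$
Indeed, suppose the event on the left occurs and the event on the right does not. Then $k$ lies in the observable set $\{j:|j-\check k|\le w\}$, and that set has posterior mass at most $\epsilon$. This has probability at most $\epsilon$.

If $w=o(T)$, the smallest $i$ among the shells meeting $\{j:|j-k|\le2w\}$ tends to infinity. By (17), these shells contribute $o_p(1)$ to $Z$. Also $\bar P(Z\le\epsilon)=\mathbb E_\infty[Z1\{Z\le\epsilon\}]\le\epsilon$, so $1/Z=O_p(1)$. The posterior mass in (18) is therefore $o_p(1)$, which proves part (1). ∎

## E PROOF OF THEOREM 4

We work under $\bar P$ and put $S_m=\mu m-\langle B_0-I,H_m\rangle$.

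*Step 1: an upper bound for each shell.* We show that, uniformly in $m$,
$$\log\sum_{j\in\mathcal S_m}e^{\Psi(M_j)}\le\ell_k+S_m+O_p(n^{1/4}).\tag{19}$$
By (13), all $\Psi(U_j)$ are at most $n$ with probability tending to one, and
$$\mathbb E\big[e^{\Psi(U_j)}1\{\Psi(U_j)\le n\}\big]\le Kn^{1+r^2/2}.$$
Thus $\log\sum_{j\in\mathcal S_m}e^{\Psi(U_j)}\le\mu m+O_p(\log n)$ uniformly in $m$. By (12), $\max_j\|R_j\|=O_p(n^{1/8})$.

In view of (10), it remains to bound $\max_B\langle B-B_0,H_n-H_m\rangle$ for $m<n$. Let $\Xi_m=H_n-H_m-\mu(n-m)B_0C$. By (9), a column with $d_i>0$ contributes at most $K\|\Xi_m\|^2/(n-m)$. This is uniformly $O_p(n^{1/4})$ by (11). A column with $d_i=0$ contributes at most $2\sum_{t>k}\|v_t+B_0p_t^k\|\,|p_{it}^k|$. This is $O_p(1)$ by geometric decay. Hence (19) holds.

*Step 2: a lower bound for each neighborhood.* We show that, uniformly in $m$,
$$\log\sum_{j\in\mathcal K:\,|j-k|<2^m}e^{\ell_j}\ge\ell_k+S_m-O_p(n^{1/4}).\tag{20}$$
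This is trivial for $m=0$. For $m\ge1$, cut $\mathcal K$ into blocks of $2^m$ consecutive dates, the last possibly shorter. Define
$$F_j^m=\Big\langle B_0-I,\sum_{j+2^{m+1}<t\le T}(\varepsilon_t+p_t^j)p_t^{j\prime}\Big\rangle.$$
As in (13), $\mathbb E_\infty e^{F_j^m}=1$. Let $\mathcal B$ be the block containing $k$, and let $b$ be its first date. Changing measure to $P_\infty$ and summing over blocks gives
$$\bar P\Big(\sum_{j\in\mathcal B}e^{\ell_j}\le2^me^{F_b^m-x}\Big)\le\frac{1}{|\mathcal K|}\sum_{\text{blocks}}2^me^{-x}\le Ke^{-x}.$$
Take $x=n^{1/4}$ and use a union bound over $m$.

The difference $F_b^m-F_k^m$ has two parts. The first is $\langle B_0-I,R_{2b}\rangle$, with $R_{2b}$ formed at level $m$; it is bounded in $L^8$ by Lemma 3. The second comes from fewer than $2^m$ terms, each with $t-b>2^m$ and $t-k>2^m$. It is bounded in $L^8$ by (5), Lemma 1(1) and (21) below. Thus $\max_m|F_b^m-F_k^m|=O_p(n^{1/8})$. Since $\mu m+F_k^m=\ell_k+S_m$, (20) follows.

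*Step 3: conclusion.* We have $\ell_j\le\Psi(M_j)$ and, uniformly in $j$, $\Psi(\hat M_j)=\Psi(M_j)+O_p(1)$. So (19) and (20) hold both for the posterior weights and for the weights defining $k^*$.

Let $m=xn+O(1)$ and $D=\max_{m'\le m}S_{m'}-\max_{m'>m}S_{m'}$. Under either set of weights, $\{j:|j-k|<2^m\}$ has normalized mass $1-o_p(1)$ on $\{D>n^{1/3}\}$. It has mass $o_p(1)$ on $\{D<-n^{1/3}\}$.

By Lemma 7, the probabilities of these two events converge to the probabilities that a Brownian motion on $[0,1]$ attains its maximum before and after $x$. By Lévy's arcsine law, the first is $(2/\pi)\arcsin\sqrt x$. Neighborhoods of radius $T^x$ or $2T^x$ lie between two such dyadic neighborhoods. This proves the limit for $k^*$, and (18) gives the bound for every informed estimator. ∎

## F PROOF OF LEMMAS

Set $h_+^{-a}=h^{-a}$ for $h>0$, and $h_+^{-a}=0$ otherwise. We repeatedly use the following consequence of Proposition 1. If $y_t$ is a square integrable function of $(g_s)_{s<t}$, then
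$$\Big|\sum_tv_ty_t'\Big|_2^2=r\sum_t|y_t|_2^2.\tag{21}$$

**Lemma 1** *Under Assumption 1:*

*(1) $|p_t^j|_8\le K(t-j)_+^{-1/2}$.*

*(2) $|p_t^j-p_t^{j'}|_8\le K|j-j'|^{1/4}\big[(t-j)_+^{-3/4}+(t-j')_+^{-3/4}\big]$.*

*(3) The components of $p^k$ are independent. Let $\beta=1/2-\max_id_i$ and $\omega_i(h,h')=\mathbb Ep^k_{i,k+h}p^k_{i,k+h'}$. For some $\epsilon>0$ and all $1\le h\le h'$,*
$$|\omega_i(h,h')|\le K(hh')^{-1/2}(h/h')^\beta,\qquad\omega_i(h,h')=J_i(h,h')+O(h^{-1-\epsilon}).$$
*Here $J_i$ is continuous and homogeneous of degree $-1$, and $J_i(1,1)=c(d_i)$.*

**Proof.** Fix a component and write $d=d_i$. By (2), any $h$ consecutive values of $|\gamma|$ sum to at most $Kh^{2d}$. In each regime $g_i$ has the law of $f_i$. Splitting an interval $\mathcal I$ at $k$ therefore gives
$$\Big|\sum_{s\in\mathcal I}w_sg_{is}\Big|_8\le K|\mathcal I|^{1/2+d}\max_s|w_s|.\tag{22}$$
Put $h=t-j>0$. The lags in $[2^qh,2^{q+1}h)$ contribute at most $K(2^qh)^{-1/2}$ to $|p_{it}^j|_8$. Summing over $q\ge0$ proves (1).

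For (2), let $j'<j$. If $j-j'\le t-j$, then (22) gives the bound $K(j-j')^{1/2+d}(t-j)^{-1-d}$, which suffices. Otherwise apply (1) to each term separately.

For (3), independence holds because $p^k$ involves only $f$. The same grouping of lags gives $|\mathbb Ef_{is}p^k_{i,k+h'}|\le K(h')^{d-1}$ for every $s$. Multiplying by $\sum_{s\ge h}|a_s|\le Kh^{-d}$ proves the first bound.

If $d=0$, the second statement holds with $J_i=0$. If $d>0$, set
$$J_i(h,h')=\frac{\Gamma(1-2d)}{\Gamma(-d)^2\Gamma(d)\Gamma(1-d)}\int_h^\infty\!\!\int_{h'}^\infty(xy)^{-1-d}|x-y|^{2d-1}\,dy\,dx.$$
We have $\omega_i(h,h')=\sum_{s\ge h}\sum_{s'\ge h'}a_sa_{s'}\gamma(s-s')$. By (2), each term differs from the contribution of its unit square to $J_i$ by at most
$$K(ss')^{-1-d}\big[(1+|s-s'|)^{2d-2}+h^{-1}(1+|s-s'|)^{2d-1}\big].$$
Note that $\alpha$ cancels. These errors sum to $O(h^{-1-2d})$.

At $h=h'=1$, substituting $1/x$ for $x$ and $1/y$ for $y$ turns the double integral into
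$$\int_0^1\!\!\int_0^1(xy)^{-d}|x-y|^{2d-1}\,dy\,dx=\frac{2\Gamma(1-d)\Gamma(2d)}{\Gamma(1+d)}.$$
The reflection formula then gives
$$J_i(1,1)=\frac{2\Gamma(1-2d)\Gamma(2d)}{\Gamma(-d)^2\Gamma(d)\Gamma(1+d)}=\frac{2\pi}{\sin2\pi d}\cdot\frac{d\sin^2\pi d}{\pi^2}=c(d).\qquad∎$$

Godet (2007) uses this integral comparison for the variance in the fractional noise case. The constant in her equation (13) is $c(d)/2$, because that display counts only one of the two symmetric halves of the double sum.

**Lemma 2** *Under Assumption 1, for $1\le h\le h'$, the matrix $H(h')-H(h)$ has mean $B_0C\log(h'/h)+O(1)$. Its centered $L^8$ norm is at most $K\sqrt{\log(h'/h)}$. In particular, (11) holds.*

**Proof.** The mean follows from Lemma 1(3). By (21), the sum involving $v_t$ has squared $L^2$ norm at most $K\sum_{h<s\le h'}s^{-1}$. By the Gaussian fourth moment formula and Lemma 1(3), each entry of $\sum_t p_t^kp_t^{k\prime}$ has variance at most
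$$K\sum_{h<s\le s'\le h'}(ss')^{-1}(s/s')^{2\beta}\le K\log(h'/h).$$
The matrices are quadratic, so the $L^8$ bound follows. Finally, $\log h_m=\mu m+O(1)$ and $|H(1)|_8\le K$, which gives (11). ∎

**Lemma 3** *Under Assumption 1, (12) and (13) hold. Moreover, the sum $R_{2j}$ formed at level $m$ satisfies $|R_{2j}|_8\le K$ whenever $|j-k|<2^m$.*

**Proof.** Put $h=2^m$ and $\Delta=|j-j'|$.

Consider $R_{2j}$ for $j,j'$ within distance $h$ of $k$. In its sum, $s=t-k$ exceeds $2h$, and both $t-j$ and $t-j'$ are at least $s/2$. By (5), (21) and Lemma 1,
$$|R_{2j}-R_{2j'}|_2\le K\Delta^{1/4}\Big[\Big(\sum_{s>2h}s^{-3/2}\Big)^{1/2}+\sum_{s>2h}s^{-5/4}\Big]\le K(\Delta/h)^{1/4}.$$
Since the sum vanishes at $j=k$, this also bounds $|R_{2j}|_8$.

Next consider $R_{1j}$ for $j,j'$ in the right half of $\mathcal S_m$. Nonzero terms have $t-k>h/2$. Lemma 1 gives
$$|R_{1j}|_2\le Kh^{-1/2}h^{1/2},\qquad|R_{1j}-R_{1j'}|_2\le Kh^{-1/2}\Delta^{1/4}h^{1/4}.$$
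In the left half, nonzero terms have $t-j>h/2$ and $t-j'>h/2$. The corresponding bounds are $Kh^{1/2}h^{-1/2}$ and $Kh^{1/2}\Delta^{1/4}h^{-3/4}$. Applying (3) to each half proves (12).

For (13), condition on $(g_s)_{s\le j}$. The $p_t^j$ are then constants, and the $v_t$ with $t>j$ are independent standard normal vectors. For orthogonal $B$,
$$2\langle B-I,U_j\rangle=\sum_{t=j+1}^{k+h_m}\big(\|v_t\|^2-\|v_t-(B-I)p_t^j\|^2\big).$$
Thus $e^{\langle B-I,U_j\rangle}$ is a conditional likelihood ratio and has mean one. Now maximize the right side over all $r\times r$ matrices $B$. This bounds $2\Psi(U_j)$ by an explained sum of squares, which is conditionally chi-squared with at most $r^2$ degrees of freedom. The tail bound follows. ∎

Replacing $g_s$ by zero for $s\le0$ leaves $\varepsilon_t+p_t^j$ unchanged and replaces $p_t^j$ by $p_t^j-p_t^0$, for $t>j$. It therefore replaces $M_j$ by $M_j-Y_j$, where
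$$Y_j=\sum_{t=j+1}^T\big(v_t+(B_0-I)p_t^k+p_t^j\big)p_t^{0\prime}.$$

**Lemma 4** *Under Assumption 1, the last two statements in (14) hold.*

**Proof.** For $t\ge\eta T$, Lemma 1 gives $|p_t^0|_8\le KT^{-1/2}$. Together with (21), this yields $|Y_j|_2\le K$. Let $\Delta=|j-j'|$. The three parts of $Y_j-Y_{j'}$ have $L^2$ norms at most $K(\Delta/T)^{1/2}$, $K(\Delta/T)^{1/2}$ and $K(\Delta/T)^{1/4}$. This proves the last statement in (14), and (3) proves the other. ∎

For a scalar sequence $y_1,\dots,y_T$, define
$$[y]_d=\max_{\mathcal I}|\mathcal I|^{-1/2-d}\Big|\sum_{t\in\mathcal I}y_t\Big|,$$
where $\mathcal I$ ranges over subintervals of $\{1,\dots,T\}$. This norm is nonincreasing in $d$.

**Lemma 5** *(1) An integer $\bar h$ as in Section 4 exists. (2) Under Assumptions 1–4, after the factors are relabelled, $\hat\theta_i-\theta_i=O_p(T^{-1/2})$. There is a random orthogonal $Q$ commuting with $A(z)$ such that*
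$$[(Q'g)_i]_{d_i}=O_p(\sqrt{\log T}),\qquad[\hat g_i-(Q'g)_i]_0=o_p((\log T)^{-3/2}).$$

**Proof.** (1) Suppose not. Then for each $h$ there are $\vartheta_h\ne\vartheta_h^*$ in $\Theta$ whose first $h$ autocorrelations differ by at most $\|\vartheta_h-\vartheta_h^*\|/h$. Pass to a subsequence along which they converge, to $\vartheta$ and $\vartheta^*$.

The limits have proportional spectral densities. So $\log a(z;\vartheta)-\log a(z;\vartheta^*)$ has constant real part on the unit circle. This function has square summable Taylor coefficients and vanishes at zero, so it is zero. Hence $\vartheta=\vartheta^*$.

Along a further subsequence, the normalized differences converge to a unit vector $(\dot d,\dot\phi,\dot\psi)$. The autocorrelations are continuously differentiable, and all their derivatives in this direction vanish. The same argument gives
$$\dot d\log(1-z)+\dot\phi/\phi-\dot\psi/\psi=0.$$
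Thus $\dot d=0$ and $\dot\phi\psi=\dot\psi\phi$. By coprimality, $\phi$ divides $\dot\phi$. Since $\deg\dot\phi\le\deg\phi$ and $\dot\phi(0)=0$, we obtain $\dot\phi=0$ and then $\dot\psi=0$. This is a contradiction.

(2) By ergodicity within each regime, $G'G/T$ has a positive definite limit. By Weyl's inequality, the $r$th singular value of $X$ is of exact order $\sqrt{NT}$, and the next is $O_p(\sqrt{NT}/\delta_{NT})$.

Let $\tilde V$ hold the first $r$ right singular vectors, and let $P_\perp$ project onto the orthogonal complement of the columns of $\Lambda$. Since $P_\perp X'=P_\perp E'$, we have $\|P_\perp\tilde V\|=O_p(\delta_{NT}^{-1})$. Therefore
$$\tilde V(\Lambda'\tilde V)^{-1}=\Lambda(\Lambda'\Lambda)^{-1}+O_p(N^{-1/2}\delta_{NT}^{-1}).$$
The second step of the procedure is invariant to nonsingular transformations of $\tilde g_t$. We may thus take $\tilde g_t=g_t+\xi_t+\xi_t^*$, where
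$$\xi_t=(\Lambda'\Lambda)^{-1}\Lambda'e_t,\qquad\sum_t\|\xi_t^*\|^2=O_p(T/\delta_{NT}^4).$$

The Cauchy–Schwarz inequality gives $[\xi_i^*]_0=O_p(\sqrt T/\delta_{NT}^2)$. By Assumption 3(3), the normalized sum of $\xi_i$ over any interval has fourth moment $O(N^{-2})$. There are at most $2T$ dyadic intervals. Every interval is a disjoint union of these, with at most two of each length. Hence $[\xi_i]_0=O_p(T^{1/4}N^{-1/2})$. Both norms are $o_p((\log T)^{-3/2})$ by Assumption 4.

Let $\Sigma=\operatorname{diag}(\sigma(\theta_i))$ and $\rho_0=1$. The differenced factors have a bounded spectral density, so their sample autocovariances are $\sqrt T$-consistent in each regime, with the same limits. Conditioning on the factors and using Assumption 3(3) bounds their cross products with $\xi$ by $O_p((NT)^{-1/2})$. All remaining terms, including those straddling $k$, are $O_p(\delta_{NT}^{-2})$. Thus
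$$\hat V_h=\Sigma\operatorname{diag}(\rho_h(\theta_i))\Sigma+O_p(T^{-1/2}),\qquad0\le h\le\bar h.$$

Label the factors so that $D_\nu=\operatorname{diag}(\nu'\rho(\theta_i))$ is nondecreasing, and put $\Omega=\Sigma W$. The equations defining $W$ and Weyl's inequality give
$$\Omega'\Omega=I+O_p(T^{-1/2}),\qquad D_\nu\Omega-\Omega D_\nu=O_p(T^{-1/2}).$$
So the entries $\Omega_{il}$ with $\theta_i\ne\theta_l$ are $O_p(T^{-1/2})$. Set them to zero and let $Q$ be the orthogonal polar factor, taken block by block. Then $Q$ commutes with $A(z)$ and $\Omega=Q+O_p(T^{-1/2})$.

It follows that $w_i'\hat V_hw_i=\rho_h(\theta_i)+O_p(T^{-1/2})$. Part (1) gives the rate for $\hat\theta_i$, and consequently
$$\hat g_t=\big(Q'+O_p(T^{-1/2})\big)(g_t+\xi_t+\xi_t^*),$$
where the matrix does not depend on $t$.

By (22) and a Gaussian union bound, $[g_i]_{d_i}=O_p(\sqrt{\log T})$. The same holds for $(Q'g)_i$, because $Q$ mixes only factors with equal parameters. Finally, $T^{-1/2}[g_i]_0=O_p(T^{d_i-1/2}\sqrt{\log T})$ is polynomially small. This proves the last bound. ∎

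**Lemma 6** *Under Assumptions 1–4, the first statement in (14) holds.*

**Proof.** For scalar sequences $y,y^*$, define the bilinear form
$$\Phi_j(\vartheta,\vartheta^*;y,y^*)=-\sum_{h=1}^{T-j}q_hq_h^*,$$
$$q_h=\sum_{s=0}^{h-1}a_s(\vartheta)y_{j+h-s},\qquad q_h^*=\sum_{s=0}^{j-1}a_{h+s}(\vartheta^*)y^*_{j-s}.$$
The $(i,l)$ entry of $\hat M_j$ is $\Phi_j(\hat\theta_i,\hat\theta_l;\hat g_i,\hat g_l)$.

Let $\vartheta$ and $\vartheta^*$ be complex and within $1/\log T$ of $\theta_i$ and $\theta_l$. The $s$th coefficient of $(1-z)^\delta$ is $\prod_{q=1}^s(1-(1+\delta)/q)$. It is $O((1+s)^{-1-\operatorname{Re}\delta})$, uniformly for bounded complex $\delta$. Since $T^{1/\log T}=e$, the $s$th coefficient of $(1-z)^ba(z;\vartheta)$ is bounded in modulus by $K(1+s)^{-1-b-d_i}$, for $s\le2T$ and $b\in\{-1,0,1,2\}$. The analogous bound holds for $\vartheta^*$.

Summation by parts now gives
$$|q_h^*|\le K[y^*]_{d_l}h^{-1/2},\qquad|q_{h+1}^*-q_h^*|\le K[y^*]_{d_l}h^{-3/2}.$$
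With $\bar y_h=\sum_{s=1}^hy_{j+s}$, we also have
$$\Big|\sum_{s=1}^hq_s\Big|=\Big|\bar y_h\sum_{s<h}a_s(\vartheta)-\sum_{s<h}a_s(\vartheta)(\bar y_h-\bar y_{h-s})\Big|\le K[y]_{d_i}h^{1/2}.$$
One more summation by parts yields, uniformly in $j$,
$$|\Phi_j|\le K\log T\,[y]_{d_i}[y^*]_{d_l}.\tag{23}$$

The form is analytic in $(\vartheta,\vartheta^*)$. By Cauchy's estimate, its derivatives on the neighborhood of half the radius obey (23) with one extra factor $\log T$. By Lemma 5, replacing $\hat\theta$ by $\theta$ therefore costs $O_p(T^{-1/2}(\log T)^3)$. By bilinearity, (23) and Lemma 5, then replacing $\hat g$ by $Q'g$ costs $o_p(1)$. Since $Q$ commutes with $A(z)$, the resulting matrix is $Q'(M_j-Y_j)Q$. ∎

**Lemma 7** *Under Assumption 1 with $\kappa=1$, the process $n^{-1/2}S_{\lfloor nx\rfloor}$, $0\le x\le1$, converges weakly to a nondegenerate Brownian motion.*

**Proof.** By Lemma 2, replacing $H_m$ by $H(2^m)$ and centering changes $S_m$ by $O_p(n^{1/8})$, uniformly in $m$. The resulting process has a law that does not depend on $k$ or $T$. Its increments have fourth moments at most $K(m'-m)^2$, which gives tightness.

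Put $y_s=(B_0-I)p_{k+s}^k$, so that
$$\langle B_0-I,H(h)\rangle=\sum_{s\le h}\big(v_{k+s}'y_s+\tfrac12\|y_s\|^2\big).$$
Let $w$ be a step function on $[0,1]$ and $w_s=w(n^{-1}\log_2s)$. It suffices to find the limit of
$$n^{-1/2}\sum_{s\le2^n}w_sv_{k+s}'y_s+\tfrac12n^{-1/2}\sum_{s\le2^n}w_s\big(\|y_s\|^2-\mathbb E\|y_s\|^2\big).$$

Given $y$, the first sum is normal. Its variance tends in probability to $2\mu\int w^2$, by the proof of Lemma 2. It is thus asymptotically normal and asymptotically independent of the second sum.

For the second sum, apply Schur's test with weights $s^{-1/2}$ to the first bound in Lemma 1(3). This shows that the covariance operator of $(y_s)$ is bounded. Hence the sum equals $n^{-1/2}\sum_i\lambda_i(\xi_i^2-1)$, with independent standard normal $\xi_i$ and uniformly bounded $\lambda_i$. By Lindeberg's theorem it has a normal limit, provided that its variance converges.

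Let $\chi_m=\frac12\sum_{2^{m-1}<s\le2^m}\|y_s\|^2$. The Gaussian fourth moment formula and Lemma 1(3) give $|\operatorname{Cov}(\chi_m,\chi_{m+q})|\le K2^{-2\beta|q|}$. For fixed $q$, this covariance is, up to $o(1)$, a Riemann sum of a continuous function that is homogeneous of degree $-2$. It therefore has a limit $\tau_q$ as $m\to\infty$. By dominated convergence, the variance of the second sum tends to $\tau\int w^2$, where $\tau=\sum_{q\in\mathbb Z}\tau_q\ge0$.

The limit process is a Brownian motion with variance parameter $2\mu+\tau>0$. ∎
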